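# Level Repulsion Sets the Duration of Plateaus in Deep Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Plateaus in the training of linear networks are usually attributed to gaps between the singular values of the target. We ask how long the plateaus last when there are no gaps. We study fully-connected linear networks of any depth $L\ge3$ and large width $H$, trained on whitened inputs from small Gaussian weights. We prove that the $r$ directions sharing the top singular value are learned at times distributed, after centering and scaling, as the eigenvalues of an $r\times r$ matrix from the Gaussian orthogonal ensemble (GOE). The result follows gradient flow through all $r-1$ intermediate saddles, however small the initialization, and covers the whole of training for isotropic targets. With two tied directions, the plateau duration obeys Wigner's surmise. With three, the ratio of the two durations has a parameter-free law that is the same at every depth. Gaps of order $H^{-1/2}$ in the data add a deterministic matrix to the GOE, so data-induced and initialization-induced saddle-to-saddle dynamics are two ends of one family.

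## 1 Introduction

Neural networks trained from small weights often learn in stages, with plateaus near saddles separated by rapid drops in the loss (Saxe et al., 2014; Jacot et al., 2021). Zhang et al. (2025) identified two mechanisms behind these stages. In two-layer linear networks, the data separate the timescales of different directions, and the weights become low-rank. In networks with quadratic units, the initialization separates the timescales of different units, and the weights become sparse.

They tell the mechanisms apart by making the singular values of the target equal. The intermediate plateaus then vanish in the linear case and survive in the quadratic case. They conjecture that the degree of a unit in its own weights also predicts the effects of data and width in deep networks, and take the depth-3 linear network as their example.

This test raises a question for deep networks. When the data give no reason to learn one direction before another, what decides when each is learned? Are the directions learned together, or at independent random times, or do their learning times interact?

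We show that the learning times repel each other, exactly as the eigenvalues of a real symmetric Gaussian matrix do. A deep linear network keeps the schedule it would have if its target were perturbed by a GOE matrix of size $H^{-1/2}$. Depth turns this small splitting into long plateaus, which are induced by the initialization although the weights are low-rank and dense. This supports the conjecture of Zhang et al. (2025) on the type of timescale separation, which is between directions, and refutes it on the effects of data and width.

**Related work.** The closest result is due to Jacot et al. (2021). They describe the first transition of a deep linear network when the top singular value is simple, and conjecture the later transitions. For exactly balanced weights, Arora et al. (2019) derived the equation for the singular values, which shows how depth amplifies initial differences; see also Gissin et al. (2020) and Li et al. (2021). Independent Gaussian weights are far from balanced at their own scale, and the randomness we identify is generated during this unbalanced phase. We know of no earlier limit law for the joint transition times of a fully-connected deep network. Appendix A discusses further work.

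## 2 Network Setup

The network computes $f(x)=Wx$ with $W=W_L\cdots W_1$ and $L\ge3$. The input and output have fixed dimension $D$, and every hidden layer has width $H$. With whitened inputs and input-output correlation $S$, training is gradient flow on
$$\mathcal L=\tfrac12\|S-W\|_F^2 .$$
All weights start as independent $\mathcal N(0,\epsilon^2)$ variables. The target is
$$S=\begin{pmatrix}I_r+H^{-1/2}\Delta_H&0\\0&S_\perp\end{pmatrix},\qquad \Delta_H\to\Delta. \tag{1}$$
Here $\Delta_H$ is symmetric and traceless, and $S_\perp$ is a fixed diagonal matrix with entries in $[0,1)$. Every fixed nonzero target has this form with $\Delta_H=0$, after rotating the input and output and rescaling the weights and time. We write $\Pi=\operatorname{diag}(I_r,0)$, and a subscript $\parallel$ denotes the top $r\times r$ block of a matrix.

Two combinations of $\epsilon$ and $H$ matter:
$$\alpha=\epsilon\sqrt H,\qquad \mu=\alpha^{L-2}\sqrt H. \tag{2}$$
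The first is the initial size of a layer. The second will be the inverse duration of a plateau. All limits are taken as $H\to\infty$, along any sequence $\epsilon=\epsilon_H>0$ for which $\mu$ stays bounded. For $L=3$ this means $\epsilon=O(1/H)$. We impose no lower bound on $\epsilon$.

**Definition 1.** The $k$-th *transition time* $t_k$ is the first time at which the $k$-th largest singular value $\sigma_k(W)$ reaches $1/2$.

Throughout, $G$ is an $r\times r$ GOE matrix. It is symmetric, with independent centered Gaussian entries of variance 1 above the diagonal and variance 2 on it. Eigenvalues are ordered $\lambda_1\ge\dots\ge\lambda_r$, and $\Rightarrow$ denotes convergence in distribution.

## 3 Transition Times: A Random Matrix Spectrum

We first determine when the transitions occur.

**Theorem 1 (Law of the transition times).** *There are constants $T_L,c_L\in(0,\infty)$, depending only on the depth, and deterministic times $\bar t$ with $\alpha^{L-2}\bar t\to T_L$, such that*
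$$\Big(\sqrt H\,\big(1-t_k/\bar t\,\big)\Big)_{k=1}^r\ \Rightarrow\ \Big(\lambda_k(\Delta+c_LG)\Big)_{k=1}^r. \tag{3}$$

The proof occupies Appendices B to D, and its idea is as follows. Near zero, the gradient is homogeneous of degree $L-1\ge2$, so the rescaled weights blow up in finite time. At infinite width, all $r$ tied directions blow up at the same rescaled time $T_L$. At finite width, the matrix $(W_1^\top W_1)_\parallel$ has a relative fluctuation of order $H^{-1/2}$, which is asymptotically GOE. Near the blow-up, this fluctuation acts as a shift in time, with a different shift for each eigenvector.

Two points need care. The fluctuation must be followed until it is almost as large as the mean. The directions that have already been learned must also leave the remaining clocks undisturbed, even though they can be larger by an arbitrary factor.

**Remark 1.** The constant $T_L$ is the radius of convergence of a series $p$ whose coefficients count Wick pairings (Lemma 9). For $L=3$ it begins $1+3\tau^2+4\tau^4+\frac{61}{15}\tau^6$. The strict positivity of $c_L$ is part of the theorem.

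## 4 Saddle-to-Saddle Dynamics: One Rank at a Time

We next describe the trajectory around and between the transitions. Let $\psi$ be the learning curve of a balanced width-one network,
$$\dot\psi=L\psi^{2-2/L}(1-\psi),\qquad \psi(0)=\tfrac12 .$$
It increases from $0$ to $1$.

**Theorem 2 (Trajectory).** *There are orthonormal vectors $e_1(t),\dots,e_r(t)$ in the range of $\Pi$ such that, for every fixed $K$,*
$$\sup_{0\le t\le t_r+K}\Big\|W(t)-\sum_{k=1}^r\psi(t-t_k)\,e_k(t)e_k(t)^\top\Big\|\to0\quad\text{in probability}.$$
*If $r=D$ or $S_\perp=0$, the supremum may be taken over all $t\ge0$.*

Each transition therefore has the same shape and lasts a time of order one. Since $\bar t/\sqrt H\sim T_L/\mu$, Theorem 1 gives the intervals between transitions.

**Corollary 3 (Plateau durations).** *Jointly for $1\le k<r$, the variables $\mu(t_{k+1}-t_k)$ converge in distribution to $T_L$ times the eigenvalue gaps of $\Delta+c_LG$. When $\Delta=0$:*

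1. *For $r=2$ and $x\ge0$,*
$$\mathbb P\big(\mu(t_2-t_1)>x\big)\to\exp\!\Big(-\frac{x^2}{8c_L^2T_L^2}\Big).$$
2. *For $r=3$, the ratio $(t_3-t_2)/(t_2-t_1)$ converges to the law with density*
$$\frac{27}{8}\,\frac{x+x^2}{(1+x+x^2)^{5/2}},\qquad x>0. \tag{4}$$

The first formula is Wigner's surmise, the exact gap law of the $2\times2$ GOE. The second is the exact gap-ratio law of the $3\times3$ GOE (Atas et al., 2013).

The limiting gaps are almost surely positive, so all $r-1$ durations diverge when $\mu\to0$. During the $k$-th plateau, $W$ is close to a rank-$k$ orthogonal projection inside the tied subspace. For the limiting target, this is the input-output map of a saddle of effective width $k$.

## 5 Implications

We now revisit the effects studied by Zhang et al. (2025), taking $\mu\to0$.

**Effect of data distribution.** Equalizing the top singular values does not remove their plateaus. For $r=2$ and a singular value gap $\delta/\sqrt H$,
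$$\mu(t_2-t_1)\ \Rightarrow\ T_L\sqrt{(\delta+2c_Lg_1)^2+4c_L^2g_2^2},$$
where $g_1,g_2$ are independent standard Gaussians. This is an avoided crossing. The data determine the duration when $\delta\gg c_L$, and the initialization determines it when $\delta\ll c_L$. For general $r$, the limit in (3) is Dyson's Brownian motion, started from the spectrum of $\Delta$ and run for a time fixed by the depth (Dyson, 1962).

**Effect of network width.** The initial plateau lasts about $T_L\,\epsilon^{-(L-2)}H^{-(L-2)/2}$. The intermediate plateaus have order $\epsilon^{-(L-2)}H^{-(L-1)/2}$. Width thus shortens them even when the layer size $\alpha$ is held fixed. Their fluctuations across seeds remain comparable to their duration at every large width.

**Effect of depth.** For an exactly tied target, depth enters the limit only through a shift and a scale. Equation (4) can therefore be tested on loss curves without fitting a constant. When $S=I$, the loss at time $\bar t(1-x/\sqrt H)$ converges in distribution to half the number of eigenvalues of $c_LG$ below $x$. If $D$ is then taken large, the staircase traces the distribution function of the semicircle law.

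**Weight structure.** The law of the trajectory is invariant under rotations of a hidden layer, and these leave $W$ unchanged. At each $t_k$, the largest row of $W_1$ therefore has norm $O_{\mathbb P}(\sqrt{\log H/H})$. Initialization-induced plateaus need not produce sparse weights.

## 6 Discussion

We have shown that a deep linear network breaks ties in its target with a random matrix generated by its own initialization. The spectrum of this matrix can be read from the loss curve.

**Scope.** The theorems cover the whole trajectory when all nonzero singular values are tied or nearly tied. For other targets, they cover the first $r$ transitions. We expect each lower group of tied singular values to carry an independent GOE, but we have not proved this. We also have no closed form for $T_L$ or $c_L$.

**Other settings.** Whitening is used because learning one direction then leaves the growth rates of the others unchanged. Correlated inputs should deform the later transition times. It is also open whether the GOE statistics persist when $D$ grows with $H$.

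# Appendix

## A Additional Related Work

**Transition times.** Deterministic limiting transition times are known for diagonal linear networks (Berthier, 2023; Pesme & Flammarion, 2023) and for two-layer linear networks with whitened inputs; see Martin et al. (2026). Kunin et al. (2025) give an algorithm that predicts them in two-layer networks. At depth four, Luo et al. (2025) prove global convergence from random initialization, under conditions on the target and with a balancing regularizer.

**Large width.** Chizat et al. (2022) construct the infinite-width limit of deep linear networks. Bordelon & Pehlevan (2023) compute finite-width fluctuations of training by field-theoretic methods. Yarotsky et al. (2026) expand gradient flow in time and evaluate the coefficients by diagrams, an idea we also use in Appendix C. Aarts et al. (2025) find Dyson Brownian motion in the spectra of weights trained with stochastic gradients. In our setting, training is noiseless and the eigenvalues are times.

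## B Dynamics of Nearly Balanced Networks

### B.1 Rescaled gradient flow

Set $X_l=W_l/\alpha$, $X=X_L\cdots X_1$, $\beta=\alpha^L$ and $\tau=\alpha^{L-2}t$. A prime denotes $d/d\tau$. Writing $X_{>l}$ and $X_{<l}$ for the products of the layers after and before layer $l$,
$$X_l'=X_{>l}^\top R\,X_{<l}^\top,\qquad R=S-\beta X. \tag{5}$$

Matrix norms are operator norms unless marked, and $\theta=(X_l)_l$ has norm $\|\theta\|=\max_l\|X_l\|$. We take $H$ large and consider only trajectories with $\|\theta(0)\|\le3$. This holds with probability tending to one (w.h.p.). Constants $c,C$ never depend on $H$ or $\epsilon$. Since the loss decreases, $\|R\|$ and $\|W\|$ are $O(1)$.

The matrices $E_l=X_{l+1}^\top X_{l+1}-X_lX_l^\top$ are conserved (Du et al., 2018), so $\|E_l\|\le9$. With $P=X_1^\top X_1$, this gives $\|\theta\|^2\le\|P\|+C$. We also have
$$P'=X^\top R+R^\top X,\qquad X^\top X=P^L+F. \tag{6}$$
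The second identity follows by repeatedly substituting $X_lX_l^\top+E_l$ for $X_{l+1}^\top X_{l+1}$. The remainder $F$ is a fixed sum of products of the $E_l$ and at most $2L-2$ factors $X_l$ or $X_l^\top$.

### B.2 Singular vectors and their evolution

Choose a piecewise analytic decomposition $X=\sum_i\rho_i^Lu_iv_i^\top$ with $\rho_1\ge\dots\ge\rho_D\ge0$, and put $\rho_{D+1}=0$. In this appendix, matrix entries refer to these bases. For example, $S_{ij}=u_i^\top Sv_j$ and $X'_{ij}=u_i^\top X'v_j$. Define
$$\bar\rho_i=\max(\rho_i,1),\quad M_{ij}=\max(\bar\rho_i,\bar\rho_j),\quad x_l^i=X_l\cdots X_1v_i,\quad y_l^i=X_{>l}^\top u_i .$$

**Lemma 4.** *We have $\rho_1^2\le\|\theta\|^2\le\rho_1^2+C$ and*
$$\big|\langle x_l^i,x_l^j\rangle-\delta_{ij}\rho_i^{2l}\big|\le C(\bar\rho_i\bar\rho_j)^l\,\min(\bar\rho_i,\bar\rho_j)\,M_{ij}^{-3/2}. \tag{7}$$
*The same bound holds for the $y_l^i$, with $L-l$ in place of $l$.*

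*Proof.* Arrange the maps $X_1,\dots,X_L,X_L^\top,\dots,X_1^\top$ in a cycle. They define an operator $A$ on the direct sum of their $2L$ domains. The commutator $A^\top A-AA^\top$ is block diagonal with blocks $0$ and $\pm E_l$, so it has norm at most 9.

For an orbit $z_j=A^jz$, let $q_j=|z_{j+1}|^2/|z_j|^2$ whenever $z_j\neq0$. Since $|z_j|^2=\langle z_{j-1},A^\top z_j\rangle$, Cauchy–Schwarz gives $|A^\top z_j|^2\ge q_{j-1}|z_j|^2$. Therefore
$$q_j\ge q_{j-1}-9. \tag{8}$$

Start from a vector in one summand that attains $\|A\|=\|\theta\|$. It reaches the input space within $2L$ steps, and the next $L$ steps multiply its norm by at most $\rho_1^L$. One of its first $3L$ ratios is thus at most $\rho_1^2$. By (8), $\|\theta\|^2\le\rho_1^2+27L$. The lower bound is immediate.

Now start from $v_i$, for which $z_{j+2L}=\rho_i^{2L}z_j$. Each period contains a ratio at most $\rho_i^2$; if $\rho_i=0$, the orbit ends within $L$ steps with a zero ratio. By (8), all ratios are at most $\rho_i^2+C$. Together with the transposed argument, this gives
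$$|x_l^i|^2\le(\rho_i^2+C)^l,\qquad |y_l^i|^2\le(\rho_i^2+C)^{L-l}.$$
Because $\langle y_l^i,x_l^j\rangle=\delta_{ij}\rho_i^L$, these bounds prove (7) for $i=j$. They also show that the angle between $x_l^i$ and $y_l^i$ is $O(1/\rho_i)$.

For $i\ne j$, we may assume $\rho_i\ge\bar\rho_j$, since (7) is trivial when $M_{ij}=1$. As $x_l^j\perp y_l^i$, the angle bound gives
$$|\langle x_l^i,x_l^j\rangle|\le C\rho_i^{l-1}\bar\rho_j^{\,l}.$$
The commutator bound also gives $|(A^\top)^2z|\le C(|A^2z|+|Az|+|z|)$, so
$$|\langle x_l^i,x_l^j\rangle|=\rho_i^{-2L}\big|\langle A^{2L+l-2}v_i,(A^\top)^2x_l^j\rangle\big|\le C\rho_i^{l-2}\bar\rho_j^{\,l+2}.$$
The geometric mean of these two estimates is (7). ∎

**Lemma 5.** *Let $\kappa_{km}=\sum_{l=1}^L\rho_k^{2(L-l)}\rho_m^{2(l-1)}$ and $\eta=\sum_{i,j}M_{ij}^{L-5/2}|R_{ij}|$. Then*
$$X'_{km}=\kappa_{km}R_{km}+O(M_{km}^L\,\eta). \tag{9}$$
*In particular, for almost every time at which $\rho_k\ge1$,*
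$$(\log\rho_k)'=\rho_k^{L-2}(S_{kk}-\beta\rho_k^L)+\eta_k,\qquad |\eta_k|\le C\eta. \tag{10}$$

*Proof.* By (5),
$$X'_{km}=\sum_{l,i,j}\langle y_l^k,y_l^i\rangle\,R_{ij}\,\langle x_{l-1}^j,x_{l-1}^m\rangle .$$
Replacing both inner products by their diagonal values in (7) gives $\kappa_{km}R_{km}$. To bound the error in one term, write $M=M_{km}$ and $M_*=M_{ij}$. The two inner products are $O((MM_*)^{L-l})$ and $O((MM_*)^{l-1})$.

Suppose $M_*\le M$. By (7), the error in each inner product is smaller than its stated bound by a factor $M_*^{-1/2}$, and it vanishes when the exponent is zero. Also $M_*^{-1/2}\le MM_*^{-3/2}$.

Suppose $M_*>M$, say $M_*=\bar\rho_i$. Then $i\ne k$, the diagonal value is zero, and (7) gains a factor $MM_*^{-3/2}$ directly.

In both cases the error is $O(M^LM_*^{L-5/2}|R_{ij}|)$. Finally, $(\rho_k^L)'=X'_{kk}$ gives (10). ∎

### B.3 Decoupling through the intermediate saddles

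Let $Q=\sum_{k\le r}u_kv_k^\top$ and $h=r-\langle S,Q\rangle\ge0$. The number $h$ measures how far the leading singular vectors are from alignment with the target.

**Proposition 6 (Decoupling).** *There is $c_0>0$ with the following property. Suppose that at time $\tau_0$, for some $n\ge1$,*
$$\rho_r\ge n,\qquad \bar\rho_{r+1}\le c_0n,\qquad \alpha n\le c_0,\qquad \zeta:=h+\|S_\parallel-I\|+n^{-1/2}\le c_0 .$$
*Then on $J=[\tau_0,\tau_0+4n^{-(L-2)}]$,*
$$\rho_r\ge n/2,\qquad \bar\rho_{r+1}\le2\bar\rho_{r+1}(\tau_0),\qquad h\le C\zeta,\qquad S_{kk}=1+O(\zeta)\quad(k\le r),$$
*and $\int_J\eta\,d\tau\le Cn^{-1/2}$.*

*Proof.* Fix a small $c_1$, and then take $c_0$ much smaller. Work on the maximal initial part of $J$ on which $\int_{\tau_0}^\tau\eta\le c_1$ and $\rho_r\ge n/2$. We improve both bounds strictly, which shows that this part is all of $J$.

*Step 1: the lower directions.* By (10), $(\log\bar\rho_{r+1})'\le C\bar\rho_{r+1}^{L-2}+C\eta$. While $\bar\rho_{r+1}\le2c_0n$, the right side integrates to at most $C(c_0+c_1)<\log2$. Hence $\bar\rho_{r+1}\le2\bar\rho_{r+1}(\tau_0)\le\rho_r/2$.

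*Step 2: alignment.* Let $\chi_k=1$ for $k\le r$ and $\chi_k=0$ otherwise. Differentiating the singular value decomposition gives $Q'_{kk}=0$ and, for $k<m$,
$$Q'_{km}\pm Q'_{mk}=c^\pm_{km}(X'_{km}\pm X'_{mk}),\qquad c^\pm_{km}=\frac{\chi_k\mp\chi_m}{\rho_k^L\mp\rho_m^L},$$
where a zero numerator means $c^\pm_{km}=0$. By Step 1, $0\le c^\pm_{km}\le CM_{km}^{-L}$. Since $\kappa$ is symmetric and $R_{km}=S_{km}$ off the diagonal, (9) yields
$$-h'=\tfrac12\sum_{k<m}\sum_\pm c^\pm_{km}\kappa_{km}(S_{km}\pm S_{mk})^2+O(\eta)\ge-C\eta .$$
Thus $h\le\zeta+C\int\eta$. Each $S_{kk}$ is at most $1+\zeta$, and $\sum_{k\le r}S_{kk}=r-h$. It follows that $S_{kk}=1+O(\zeta+\int\eta)$ for $k\le r$. In particular, $S_{kk}\ge3/4$.

*Step 3: growing directions.* For $k\le r$, put $\hat\rho_k=\rho_k\exp(-\int_{\tau_0}^\tau\eta_k)$. Then $\hat\rho_k^L/\rho_k^L\in[1/2,2]$ and
$$(\log\hat\rho_k)'=\rho_k^{L-2}(S_{kk}-\beta\rho_k^L). \tag{11}$$
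While $\beta\hat\rho_k^L\le1/4$, we have $\hat\rho_k'\ge c\hat\rho_k^{L-1}$. Call $k$ *saturated* once $\beta\hat\rho_k^L\ge1/4$; it then stays saturated. Hence $\hat\rho_k\ge n$ and $\rho_r\ge2^{-1/L}n>n/2$.

Before saturation,
$$\int\rho_k^{L-5/2}d\tau\le C\int_n^\infty\rho^{-3/2}d\rho\le Cn^{-1/2}.$$
For $k>r$, we have $\bar\rho_k\le n$, so the integral of $\bar\rho_k^{L-5/2}$ is at most $4n^{-1/2}$. The terms of $\eta$ with no saturated index therefore contribute $O(n^{-1/2})$.

*Step 4: saturated directions.* Let $\Gamma^2=\sum_{i,j}\kappa_{ij}R_{ij}^2$. A term of $\eta$ with a saturated index has $M_{ij}\asymp1/\alpha$, so it is at most $C\alpha^{3/2}\Gamma$. Since $\alpha\le1/n$, it remains to prove
$$\alpha\int\Gamma\,d\tau\le C. \tag{12}$$

By Lemma 4, the vectors $x_{L-1}^j/\rho_j^{L-1}$ with $j\le r$ are nearly orthonormal, while $|x_{L-1}^j|\le Cn^{L-1}$ for $j>r$. The same holds for the $y_1^j$. Applying this to
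$$X_L'=\sum_{i,j} R_{ij}u_i(x_{L-1}^j)^\top,\qquad X_1'=\sum_{i,j} R_{ij}y_1^iv_j^\top$$
gives $\Gamma\le C(\|\theta'\|_F+n^{L-1})$. The times with $\|\theta'\|_F\le n^{L-1}$ contribute $O(\alpha n)=O(1)$ to (12). At all other times,
$$-\mathcal L'=\beta\|\theta'\|_F^2\ge c\beta\Gamma^2 .$$

For these times we use the valley-curve argument of D'Acunto & Kurdyka (2006). Let $\mathcal L_S(z)$ be the loss of a depth-$L$ network of width $D$. The balanced factorization of $W$ lies in a fixed closed ball $\mathcal B$. It has loss $\mathcal L$ and gradient norm $\alpha^{L-1}\Gamma$. Define
$$g_S(\ell)=\min\{|\nabla\mathcal L_S(z)|:z\in\mathcal B,\ \mathcal L_S(z)=\ell\}.$$
Then $-\mathcal L'\ge c\alpha\Gamma g_S(\mathcal L)$, so these times contribute at most $C\int d\ell/g_S(\ell)$.

Choose a minimizer $z_S(\ell)$ that is semialgebraic in $(S,\ell)$. Its coordinates are $C^1$ and monotone in $\ell$ on the pieces of a finite partition, whose size is bounded independently of $S$. These facts are definable choice and cell decomposition (van den Dries, 1998). Hence $\int|dz_S/d\ell|\,d\ell\le C$ uniformly in $S$. Differentiating $\mathcal L_S(z_S(\ell))=\ell$ gives $1/g_S\le|dz_S/d\ell|$, which proves (12).

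Altogether $\int\eta\le Cn^{-1/2}<c_1$, closing the argument. ∎

**Corollary 7 (Timing).** *Consider a sequence of trajectories as in Proposition 6, with $\zeta\to0$ and $\sup_{\tau\le\tau_0}\alpha\rho_1\to0$. There is a constant $C_L$ such that, for $k\le r$,*
$$\alpha^{L-2}t_k=\tau_0+\frac{\rho_k(\tau_0)^{-(L-2)}}{L-2}+\alpha^{L-2}(C_L+o(1))+O(\zeta n^{-(L-2)}). \tag{13}$$
*Moreover, $\sigma_k(W(t))-\psi(t-t_k)\to0$ uniformly up to the end of $J$. In the time $t$, this endpoint exceeds $t_r$ by an amount tending to infinity.*

*Proof.* Put $\hat\sigma=\beta\hat\rho_k^L=(1+O(\zeta))\sigma_k(W)$. By (11),
$$d\hat\sigma/dt=L\hat\sigma^{2-2/L}(1-\hat\sigma+O(\zeta)).$$
So $\hat\sigma$ increases until it is within $O(\zeta)$ of 1, and then stays there. Below any fixed level less than 1, $\frac d{dt}\psi^{-1}(\hat\sigma)=1+O(\zeta)$. Direct integration gives
$$-\psi^{-1}(s)=\frac{s^{-(L-2)/L}}{L-2}+C_L+o(1)\qquad(s\to0).$$
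The times at which $\hat\sigma$ and $\sigma_k$ reach $1/2$ differ by $o(1)$. This proves (13) and the uniform convergence. By (13), $t_r$ falls in the first half of $J$, whose length in the time $t$ is $4(\alpha n)^{-(L-2)}\to\infty$. ∎

## C Fluctuations Before the Escape

### C.1 Symmetry and concentration

Conjugating $\Delta_H$ by an independent Haar matrix $O\in\mathrm O(r)$ does not affect either theorem. We do so from now on, and write $\Delta^O=O\Delta O^\top$, which has mean zero. The law of $\xi=(\theta(0),S)$ is then invariant under simultaneous rotation of the first $r$ input and output coordinates. We use the distance $\|\theta(0)-\theta^*(0)\|+\|S-S^*\|$.

**Lemma 8.** *Let $\mathcal G$ be an invariant event of probability at least $1/2$. Let $V(\xi)$ be a $D\times D$ matrix that transforms by conjugation and is $\Lambda$-Lipschitz on $\mathcal G$. Then $\bar V=\mathbb E[V\mid\mathcal G]$ is block diagonal, $\bar V_\parallel$ is a multiple of $I_r$, and*
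$$\mathbb E\big[\|V-\bar V\|^2\mid\mathcal G\big]\le C\Lambda^2/H .$$

*Proof.* The mean commutes with every $\operatorname{diag}(O,I)$, which gives its form. Extend each entry of $V$ to a globally $\Lambda$-Lipschitz function. The entries of $\theta(0)$ have variance $1/H$, and $S$ ranges over a set of diameter $O(H^{-1/2})$. The Gaussian Poincaré inequality bounds the variance of the extension by $C\Lambda^2/H$. Conditioning at most doubles this bound. ∎

We also use two elementary facts about convergence in distribution.

- **(F1)** If $V_H\Rightarrow V$ with $\mathbb EV=0$, and $V_H$ has bounded variance conditionally on events of probability tending to one, then its conditional mean tends to zero.
- **(F2)** Suppose that for every $\delta>0$, $V_H$ is eventually within $\delta$ in $L^1$ of a sequence that converges in distribution. Then these limits converge as $\delta\to0$, and $V_H$ converges to their limit.

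The first follows from uniform integrability, and the second from completeness of the bounded-Lipschitz metric.

### C.2 The infinite-width limit

Put $Z_1=X_1(0)$ and $Z_2=X_L(0)^\top$. A *moment* is a matrix $Z_i^\top\pi Z_j$, where $\pi$ is a word in the initial middle layers and their transposes. Wick's formula gives $H^{-1}\operatorname{tr}\pi=\varphi(\pi)+O_{\mathbb P}(1/H)$, where $\varphi(\pi)\ge0$ counts noncrossing pairings (Redelmeier, 2014). Conditioning on the middle layers, we obtain
$$Z_i^\top\pi Z_j=\delta_{ij}\varphi(\pi)I+O_{\mathbb P}(H^{-1/2}). \tag{14}$$

Differentiate repeatedly using (5), and cut each product wherever it passes through $\mathbb R^D$. This writes $P^{(j)}(0)$ and $X^{(j)}(0)$ as sums, with positive coefficients, of products of $j$ factors $S$ and at most $j+1$ moments. The remaining terms are $O_{\mathbb P}(\beta)$, and $\beta=o(H^{-1/2})$ because $\mu$ is bounded.

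Replace $S$ by 1 and each moment by $a\,\delta_{ij}\varphi(\pi)$. This turns the Taylor series of $P$ into a series $p(\tau;a)$ with nonnegative coefficients, depending only on $L$. The parameter $a$ corresponds to multiplying $Z_1$ and $Z_2$ by $\sqrt a$. Write $p=p(\cdot\,;1)=1+L\tau^2+\cdots$. By (6), the corresponding series for $X$ is $w=p'/2$.

Let $T=T_L$ be the radius of convergence of $p$, and let $s_k$ be the diagonal entries of $\operatorname{diag}(I_r,S_\perp)$.

**Lemma 9.** *We have $0<T<\infty$. For each $\tau<T$, $\|\theta\|$ is bounded by a constant on $[0,\tau]$ w.h.p., and in probability*
$$P(\tau)\to\operatorname{diag}(p(s_k\tau)),\qquad X(\tau)\to\operatorname{diag}(w(s_k\tau)).$$
*As $\tau\uparrow T$, we have $p\to\infty$ and $p'\sim2p^{L/2}$.*

*Proof.* Equation (5) is polynomial. A bound on $\|\theta\|$ over $[0,\tau]$ therefore gives a bounded holomorphic extension to a complex neighborhood, whose width depends only on that bound. The Taylor coefficients at zero converge by (14). Vitali's theorem, applied along almost surely convergent subsequences, then gives convergence of $P$ and $X$ on this neighborhood.

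Taking $\tau=0$ shows that $T>0$. Whenever convergence holds on $[0,\tau]$ with $\tau<T$, we have $\|\theta\|^2\le p(\tau)+C$ there w.h.p. We can thus advance by a step depending only on $p(\tau)$, and reach every $\tau<T$.

If $T$ were finite and $p$ bounded on $[0,T)$, these steps would continue $p$ analytically across $T$. This is impossible by Pringsheim's theorem: a series with nonnegative coefficients is singular at its radius of convergence. So $p\to\infty$, and this also holds if $T=\infty$ because $p\ge1+L\tau^2$. Equation (6) now gives $w^2=p^L(1+O(1/p))$. Hence $p'\sim2p^{L/2}$, which forces $T<\infty$ since $L\ge3$. ∎

### C.3 Emergence of the GOE

**Lemma 10.** *For $0<\tau<T$, there are deterministic numbers $p_H$ and a number $\nu(\tau)\ge0$, the latter depending only on $L$ and $\tau$, such that*
$$\sqrt H\,(P_\parallel(\tau)-p_HI)\Rightarrow\tau p'(\tau)\Delta^O+\nu(\tau)G,$$
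*with $G$ independent of $O$. Moreover, $\liminf_{\tau\uparrow T}\nu(\tau)/p'(\tau)>0$.*

*Proof.* *Step 1: finitely many Taylor coefficients.* Let $\mathcal Df=\sum_{j\le j_0}b_jf^{(j)}(0)$ with real $b_j$. Linearizing each product around the limits in (14) and (1) gives
$$(\mathcal DP)_\parallel=(\mathcal Dp)I+H^{-1/2}\mathcal D(\tau p')\,\Delta^O+\Big(Z^\top BZ-\frac{\operatorname{tr}B}{H}I\Big)+o_{\mathbb P}(H^{-1/2}).$$
Here $Z\in\mathbb R^{2H\times r}$ stacks the first $r$ columns of $Z_1$ and $Z_2$. The blocks of $B$ are fixed polynomials in the middle layers and their transposes. They do not depend on $D$, $r$ or $S$, and we may take $B$ symmetric. The product rule gives $H^{-1}\operatorname{tr}B\to\mathcal D\,\partial_ap(\cdot\,;1)$.

Condition on $B$ and diagonalize it. The term in parentheses, multiplied by $\sqrt H$, becomes
$$H^{-1/2}\sum_{i=1}^{2H}\lambda_i(B)\,(g_ig_i^\top-I),$$
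with independent standard Gaussian vectors $g_i\in\mathbb R^r$. The matrix $g_ig_i^\top-I$ has the covariance of $G$. Since $\|B\|=O_{\mathbb P}(1)$, Lindeberg's theorem gives the limit $\nu_{\mathcal D}G$, where $\nu_{\mathcal D}^2=\lim H^{-1}\operatorname{tr}B^2$. By Cauchy–Schwarz,
$$\nu_{\mathcal D}\ge\mathcal D\,\partial_ap(\cdot\,;1)/\sqrt2. \tag{15}$$

*Step 2: approximation.* Condition on the bound for $\|\theta\|$ from Lemma 9. Let $\Omega$ be a thin convex neighborhood of $[0,\tau]$, symmetric about the real axis, with closure inside $\{|z|<T\}$. By Grönwall's inequality, $\xi\mapsto P(z)$ is $C$-Lipschitz uniformly on $\Omega$.

Map the unit disc conformally onto $\Omega$, fixing zero and preserving the real axis, and truncate the resulting Taylor series. For each $\delta>0$, this produces a functional $\mathcal D$ with
$$|f(\tau)-\mathcal Df|\le\delta\sup_\Omega|f|$$
for all bounded holomorphic $f$. Thus $P(\tau)-\mathcal DP$ is $C\delta$-Lipschitz. By Lemma 8, it lies within $C\delta H^{-1/2}$ of its mean in $L^2$.

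Define $p_HI$ as the conditional mean of $P_\parallel(\tau)$. Step 1, (F1) and (F2) prove the stated convergence, with $\nu(\tau)=\lim\nu_{\mathcal D}$. The series $\partial_ap(\cdot\,;1)$ converges on $|z|<T$, because the $j$-th coefficient of $p$ has degree at most $j+1$ in $a$. So (15) gives $\nu(\tau)\ge\partial_ap(\tau;1)/\sqrt2$.

*Step 3: the fluctuation survives near $T$.* Consider (5) with $D=1$, $S=1$ and $\beta=0$, with the two outer layers multiplied by $\sqrt a$. Along any ray in complex time, as long as the middle layers have norm at most 4, the outer layers are $O(\sqrt a\,e^{C|\tau|})$. The middle layers then move by $O(ae^{C|\tau|})$. For a small $a_0\in(0,1)$, the solution is therefore bounded on $|\tau|\le3T$. Cauchy's estimates give $p(2T;a_0)<\infty$.

Nonnegativity of the coefficients makes $\log p$ convex in $(\log\tau,\log a)$. Its tangent plane at $(\tau,1)$ gives
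$$\log p(2\tau;a_0)\ge\log p+\frac{\tau p'}p\log2-\frac{\partial_ap}p\log\frac1{a_0}.$$
For $\tau$ near $T$, the left side is smaller than $\log p(\tau)$. Hence $\partial_ap\ge\tau p'\log2/\log(1/a_0)$, which proves the last claim. ∎

## D Proofs of Theorems 1 and 2

We join Appendices B and C at a level $N$ that is large, but at which the tied directions have not yet separated. Set
$$\gamma=\tfrac1{10},\qquad N^{L-2+3\gamma}=\sqrt H .$$
Then $(\alpha N)^{L-2}=\mu N^{-3\gamma}$, so $\beta N^L\le CN^{-3\gamma}$.

**Step 1: dependence on the initial weights.** Fix $\tau_0<T$ close to $T$, and let $n_0=\frac12w(\tau_0)^{1/L}$. By Lemma 9, the following hold on an invariant event $\mathcal G_0$ of probability tending to one:

- $\|\theta\|$ is bounded on $[0,\tau_0]$;
- $\rho_r(\tau_0)\ge n_0$ and $h(\tau_0)\le n_0^{-1/2}$;
- $\rho_{r+1}(\tau_0)$ is bounded independently of $\tau_0$, because $\|S_\perp\|<1$.

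Proposition 6 applies with $n=n_0$. Since $\eta\le C\rho_1^{L-5/2}$, equation (10) gives
$$\rho_1'=\rho_1^{L-1}\big(1+O(n_0^{-1/2})\big) \tag{16}$$
until $\rho_1$ reaches $4N$. This happens within $J$, and $\rho_{r+1}$ stays bounded meanwhile.

On the compact manifold of rank-$r$ partial isometries, $\Pi$ is the unique maximizer of $\langle\operatorname{diag}(I_r,S_\perp),\cdot\rangle$. Since $h$ is small, $Q$ is close to $\Pi$, and so
$$\operatorname{tr}X_\parallel=\langle\Pi,X\rangle\ge\rho_1^L/2. \tag{17}$$

For $\xi,\xi^*\in\mathcal G_0$, let $d=\|\theta-\theta^*\|$ and $\rho=\max(\rho_1,\rho_1^*)$. The main term of (5) is a product of $L-1$ layers. Lemma 4 therefore gives, while $\rho\le4N$,
$$d'\le(L-1)\rho^{L-2}\big(\|S\|+O(\rho^{-2}+\beta\rho^L)\big)d+C\rho^{L-1}\|S-S^*\|.$$
For $\tau_0$ close enough to $T$, (16) bounds the right side by $(L-1+\gamma)(\rho'/\rho)\,d+C\rho'\|S-S^*\|$. We now fix $\tau_0$ and let constants depend on it. Integrating, with the ordinary Grönwall bound on $[0,\tau_0]$, yields
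$$d(\tau)\le C\rho(\tau)^{L-1+\gamma}\operatorname{dist}(\xi,\xi^*). \tag{18}$$

**Step 2: a deterministic matching time.** Let $\tau_H$ be a median, conditional on $\mathcal G_0$, of the time at which $\rho_1$ reaches $N$. Consider the two subsets of $\mathcal G_0$ on which this time is at least $\tau_H$ and at most $\tau_H$. Each has probability at least $1/3$.

The distance to either subset is a 1-Lipschitz function with variance $O(1/H)$. It vanishes with probability at least $1/3$, so it is $O_{\mathbb P}(H^{-1/2})$. By (18), a perturbation of this size changes $\theta$ by $O_{\mathbb P}(N^{1-2\gamma})$. Hence, w.h.p., $\rho_1$ has reached $N/2$ but not $2N$ by time $\tau_H$. Let $\mathcal G\subset\mathcal G_0$ be this invariant event.

On $\mathcal G$, equation (16) gives, for $\tau_0\le\tau\le\tau_H$,
$$\rho_1(\tau)\asymp n(\tau):=\big(\tau_H-\tau+N^{-(L-2)}\big)^{-1/(L-2)} .$$
For fixed $\tau_1\in(\tau_0,T)$ and large $H$, Lemma 9 shows that $\tau_H>\tau_1$ and $n(\tau_1)\asymp w(\tau_1)^{1/L}$. Letting $\tau_1\uparrow T$ gives $\tau_H\to T$.

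**Step 3: the fluctuation becomes a time shift.** Condition on $\mathcal G$. Write $\bar pI$ and $\bar wI$ for the means of $P_\parallel$ and $X_\parallel$. A tilde denotes a matrix minus its mean. Put
$$\omega(\tau)=n(\tau)^{L-2+\gamma}H^{-1/2}\le N^{-2\gamma}.$$
By (18) and Lemma 8, the means of $P$, $X$ and $F$ are block diagonal. Their fluctuations have $L^2$ norms $O(n^2\omega)$, $O(n^L\omega)$ and $O(n^{2L-2}\omega)$, respectively.

Expand the top blocks of (6) around the means. Writing $O_1$ for a bound on the expected norm, we obtain
$$\begin{aligned}
\bar w^2&=\bar p^L+O\big(n^{2L}(\omega^2+n^{-2})\big),\\
\bar w(\tilde X_\parallel+\tilde X_\parallel^\top)&=L\bar p^{L-1}\tilde P_\parallel+O_1\big(n^{2L}\omega(\omega+n^{-2})\big),\\
\bar p'&=2\bar w+O\big(n^L(H^{-1/2}+\beta n^L)\big),\\
\tilde P_\parallel'&=\tilde X_\parallel+\tilde X_\parallel^\top+O_1\big(n^L(H^{-1/2}+\beta n^L\omega)\big).
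\end{aligned} \tag{19}$$

By (17), $\bar w\asymp n^L$. The first line then gives $\bar p\asymp n^2$ on $[\tau_1,\tau_H]$, for $\tau_1$ close to $T$. Up to the displayed errors, (19) says that $\tilde P_\parallel'=\frac L2(\bar p'/\bar p)\tilde P_\parallel$. More precisely, the matrix $Y=\tilde P_\parallel/(2\bar p^{L/2})$ satisfies
$$Y'=O_1\big(\omega^2+\omega n^{-2}+\omega\beta n^L+H^{-1/2}\big).$$

Integrate using $d\tau=(L-2)n^{-(L-1)}dn$. After multiplication by $\sqrt H$, the four terms contribute at most constant multiples of
$$N^{-\gamma},\qquad n(\tau_1)^{\gamma-2},\qquad \beta N^{L+\gamma},\qquad n(\tau_1)^{-(L-2)}.$$
Therefore
$$\lim_{\tau_1\uparrow T}\ \limsup_{H\to\infty}\ \sqrt H\,\mathbb E\|Y(\tau_H)-Y(\tau_1)\|=0 .$$

By Lemma 10 and (F1),
$$\sqrt H\,Y(\tau_1)\Rightarrow\frac{\tau_1p'(\tau_1)\Delta^O+\nu(\tau_1)G}{2p(\tau_1)^{L/2}}.$$
Now apply (F2) and $p'\sim2p^{L/2}$. The limit $c_L=\lim_{\tau\uparrow T}\nu(\tau)/(Tp'(\tau))$ exists, it is positive by Lemma 10, and
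$$\sqrt H\,Y(\tau_H)\Rightarrow T(\Delta^O+c_LG). \tag{20}$$

**Step 4: through the saddles.** We evaluate at $\tau_H$, where $\omega=N^{-2\gamma}$. The matrix $X$ is within $O_{\mathbb P}(N^L\omega)$ of its block-diagonal mean. Since $\bar w\asymp N^L$ and $\sigma_{r+1}(X)=O(1)$, the lower block of this mean is $O(N^L\omega)$. Thus
$$X=\bar w\,\Pi+O_{\mathbb P}(N^L\omega).$$
It follows that $Q=\Pi+O_{\mathbb P}(\omega)$. Because $\Pi$ maximizes the smooth function $\langle S,\cdot\rangle$ on the rank-$r$ partial isometries, $h=O_{\mathbb P}(\omega^2)$.

First-order perturbation of the repeated singular value $\bar w$ gives, for $k\le r$,
$$\rho_k^L=\bar w+\tfrac12\lambda_k(\tilde X_\parallel+\tilde X_\parallel^\top)+O_{\mathbb P}(N^L\omega^2).$$
Using the first two lines of (19), this becomes
$$\frac{\rho_k^{-(L-2)}}{L-2}=\frac{\bar w^{-(L-2)/L}}{L-2}-\lambda_k(Y)+O_{\mathbb P}(N^{-(L-2)}\omega^2).$$

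Apply Proposition 6 and Corollary 7 at time $\tau_H$, with $n=N/4$. Here $\zeta=O_{\mathbb P}(\omega^2)$, since $N^{-1/2}$ and $H^{-1/2}$ are both smaller than $\omega^2=N^{-2/5}$. Moreover,
$$N^{-(L-2)}\omega^2=N^{-\gamma}H^{-1/2},\qquad \alpha^{L-2}=O(H^{-1/2}).$$
Define $\bar t$ by
$$\alpha^{L-2}\bar t=\tau_H+\frac{\bar w^{-(L-2)/L}}{L-2}+\alpha^{L-2}C_L ,$$
so that $\alpha^{L-2}\bar t\to T$. Equation (13) now reads
$$\alpha^{L-2}(\bar t-t_k)=\lambda_k(Y(\tau_H))+o_{\mathbb P}(H^{-1/2}).$$
Together with (20) and the orthogonal invariance of $G$, this proves Theorem 1.

For Theorem 2, note that before $\tau_H$ both $W$ and all the $\psi(t-t_k)$ are $o_{\mathbb P}(1)$. On the interval $J$ that starts at $\tau_H$, Corollary 7 gives $\sigma_k(W)=\psi(t-t_k)+o_{\mathbb P}(1)$ for $k\le r$, and the other singular values are $O(\beta)$.

Since $h=o_{\mathbb P}(1)$ on $J$, we have $Q=\Pi+o_{\mathbb P}(1)$. Hence $u_k$ and $v_k$ are both within $o_{\mathbb P}(1)$ of $\Pi v_k$. Orthonormalizing the vectors $\Pi v_k$ gives the $e_k(t)$. The interval $J$ extends past $t_r+K$ w.h.p.

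Finally, if $r=D$ or $S_\perp=0$, the loss is $o_{\mathbb P}(1)$ at the end of $J$. It cannot increase, so $W=\Pi+o_{\mathbb P}(1)$ at all later times. ∎
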